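# A SQUEEZE PROOF OF THE HIGHWAY OPERATOR THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Highway operator maximizes multi-step Bellman backups over behavioral policies and lookahead depths. Its main theorem says that it is a contraction, that its only fixed point is the optimal value function, and that its iterates converge even when the policies change. The existing proof establishes contraction, invokes Banach's theorem, verifies the fixed point, and then combines these results to obtain convergence. This note gives a simpler proof. One chain of inequalities yields the fixed point, its uniqueness and convergence together, without using contraction of the Highway operator. The chain and the contraction property both come from a single rule that can be read off the definition of a backup. No outside theorem is needed.

## 1 INTRODUCTION

Multi-step backups move reward information quickly, but under a poor behavioral policy they can converge to the wrong value function (VF). *Highway Reinforcement Learning* (Anonymous, n.d.; HRL below) removes this bias by taking the best of many backups, including the ordinary one-step backup. Theorem 1 of HRL justifies the construction.

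The proof given here rests on a floor and a ceiling. The one-step backup keeps the maximum from falling far below the optimal VF. No policy can lift a function through a ceiling placed at a constant height above the optimal VF. This argument has three advantages: 1) It replaces the separate arguments for the fixed point, uniqueness and convergence by one inequality; 2) It uses neither completeness nor a fixed point theorem; 3) It also covers the Softmax Highway operator, which need not be a contraction and which HRL treats separately.

## 2 PRELIMINARIES

The setting is that of HRL: a countable state space $\mathcal S$, a finite action space $\mathcal A$, transition probabilities $\mathcal T$, bounded expected rewards $r$, and a discount $\gamma\in[0,1)$. Write $l_\infty(\mathcal S)$ for the bounded functions with the supremum norm $\|\cdot\|$. Inequalities and suprema of functions are pointwise.

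For a policy $\pi:\mathcal S\to\Delta(\mathcal A)$, let $V^\pi(s)=\mathbb E[\sum_{t\ge0}\gamma^t r(s_t,a_t)\mid s_0=s;\pi]$, and let $V^*=\sup_\pi V^\pi$. These functions are bounded. The Bellman backups $(\mathcal B^\pi V)(s)$ and $(\mathcal BV)(s)$ are, respectively, the average over $a\sim\pi(\cdot|s)$ and the maximum over $a$ of

$$r(s,a)+\gamma\,\mathbb E_{s'\sim\mathcal T(\cdot|s,a)}[V(s')].\tag{1}$$

An average is at most a maximum, so $\mathcal B^\pi V\le\mathcal BV$. Raising $V$ by at most a constant $c$ raises eq. (1) by at most $\gamma c$, so

$$U\le W+c\quad\Longrightarrow\quad TU\le TW+\gamma c\qquad(T=\mathcal B\text{ or }T=\mathcal B^\pi).\tag{2}$$

HRL takes the classical equation $\mathcal BV^*=V^*$ as known. It is also used here, and Appendix A.3 derives it from eq. (2) to keep the note self-contained.

## 3 SQUEEZING THE HIGHWAY OPERATOR

Let $\widehat\Pi$ be a nonempty set of policies, and let $\mathcal N$ be a set of nonnegative integers containing $0$. The Highway operator is

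$$\mathcal G^{\widehat\Pi}_{\mathcal N}V\triangleq\sup_{\pi\in\widehat\Pi}\ \sup_{n\in\mathcal N}\ (\mathcal B^\pi)^n\mathcal BV,\tag{3}$$

abbreviated $\mathcal GV$. Call each term $(\mathcal B^\pi)^n\mathcal BV$ a *highway*. For finite sets the suprema are the maxima of HRL, and infinite sets are allowed too.

**Theorem 1** *(HRL, Theorem 1) For every such $\widehat\Pi$ and $\mathcal N$, the operator $\mathcal G$ maps $l_\infty(\mathcal S)$ to itself, and for all $V,V',V_0\in l_\infty(\mathcal S)$:*

*1) $\|\mathcal GV-\mathcal GV'\|\le\|\mathcal BV-\mathcal BV'\|\le\gamma\|V-V'\|$;*

*2) $\mathcal GV=V$ if and only if $V=V^*$;*

*3) for any nonempty policy sets $\widehat\Pi_1,\widehat\Pi_2,\dots$, the iterates $V_k=\mathcal G^{\widehat\Pi_k}_{\mathcal N}V_{k-1}$ satisfy $\|V_k-V^*\|\le\gamma^k\|V_0-V^*\|$. Thus they converge R-linearly to $V^*$ with rate $\gamma$.*

The proof is in Appendix A.1. Its main step is the squeeze

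$$\boxed{\,V^*-e\ \le\ \mathcal BV\ \le\ \mathcal GV\ \le\ V^*+e,\qquad e=\gamma\|V-V^*\|.\,}\tag{4}$$

The two ends do not mention $\widehat\Pi$ or $\mathcal N$. This is why the policies may be arbitrary and may change at every iteration.

## 4 THEORETICAL ANALYSIS

First, Table 1 compares the two proofs. Both use $\mathcal B^\pi\le\mathcal B$ and $\mathcal BV^*=V^*$.

| Claim | Proof in HRL | Proof here |
|---|---|---|
| Contraction | Bound on a difference of maxima; contraction of $\mathcal B^\pi$ and of $\mathcal B$, taken as known | Repeat eq. (2) |
| $V^*$ is fixed | Separate verification by monotonicity | Eq. (4) with $V=V^*$ |
| Uniqueness | Point 1, completeness and Banach's theorem | Eq. (4) with $\mathcal GV=V$ |
| Convergence | Combine Points 1 and 2, then iterate | Iterate eq. (4) |

Table 1: What each claim of Theorem 1 depends on.

Next, any function that lies inside the squeeze obeys the same bound.

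**Theorem 2** *(Squeezed Operators) Let $F$ be any map on $l_\infty(\mathcal S)$ with $\mathcal BV\le FV\le\mathcal GV$ for all $V$. Then $\|FV-V^*\|\le\gamma\|V-V^*\|$, and $V^*$ is the only fixed point of $F$. Iterating any sequence of such maps converges R-linearly to $V^*$ with rate $\gamma$. This statement and Theorem 1 also hold for action VFs, with $Q^*$ in place of $V^*$.*

For finite $\widehat\Pi$ and $\mathcal N$, the Softmax Highway operator of HRL is

$$\widetilde{\mathcal G}Q=\underset{\pi\in\widehat\Pi}{\mathrm{smax}^\alpha}\ \underset{n\in\mathcal N}{\mathrm{smax}^\alpha}\ \max\{\mathcal BQ,(\mathcal B^\pi)^n\mathcal BQ\},$$

where $\mathrm{smax}^\alpha$ averages numbers $u_i$ with weights proportional to $\exp(\alpha u_i)$. Every quantity being averaged lies between $\mathcal BQ$ and $\mathcal GQ$, so Theorem 2 applies. This recovers Theorem 2 and Corollary 1 of HRL.

Finally, the squeeze applies in cases where contraction fails. Take three states $x\to y\to z\to z$, one action, zero rewards, $\gamma=0.99$, $\alpha=1$ and $\mathcal N=\{0,1\}$. For $Q_t=(0,0,t)$ with $t\ge0$,

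$$\widetilde{\mathcal G}Q_t(x)=g(\gamma^2t),\qquad g(u)=\frac{u}{1+\exp(-u)}.$$

Since $g'(2)>1.09$, the derivative in $t$ exceeds $1$ at $t=2/\gamma^2$, whereas $\|Q_t-Q_{t'}\|=|t-t'|$. So $\widetilde{\mathcal G}$ increases some distances.

## 5 RELATED WORK

The closest proofs are those of HRL and of its precursor (Wang et al., 2021), which uses the same contraction estimate and fixed point check. They are the simplest proofs of Theorem 1 known to me. Their observation $(\mathcal B^\pi)^nV^*\le V^*$ is the case $e=0$ of the ceiling in eq. (4). The change here is to carry the error $e$ through that observation, so that it proves Points 2 and 3 by itself. Wang et al. (2024) extend the operator to a larger family with a "highway gate".

The ingredients are classical. Eq. (2) combines the monotonicity and discounting conditions of Blackwell (1965), and the proof of Point 1 is his one-sided comparison argument; see also Crandall & Tartar (1980). Trapping iterates in shrinking boxes is a standard device in dynamic programming (Bertsekas, 2022). Appendix A.3 is a version of the textbook greedy-policy argument.

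The idea that a Bellman target can safely be raised also has precedents. He et al. (2017) use multi-step returns as bounds during training. Chang (2014) accelerates value iteration with the values of a set of policies. Zhao & Xu (n.d.) prove convergence when the target is raised to a lower bound on $V^*$, which is close in spirit to Theorem 2. In eq. (4), the highways may exceed $V^*$, but by at most $e$. I have not compared the proofs in these works, or those in the appendix of Wang et al. (2024), line by line with the one here.

## 6 CONCLUSIONS

The full Highway operator theorem follows from the comparison rule in eq. (2). The original proof was already short, so the saving in length is modest. The main gain is in structure: the fixed point, its uniqueness and convergence are one inequality, and that inequality also handles a variant for which contraction is false.

## REFERENCES

Anonymous. Highway reinforcement learning. Conference submission, n.d. Theorem numbers refer to this version.

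D. P. Bertsekas. *Abstract Dynamic Programming*, 3rd ed. Athena Scientific, 2022.

D. Blackwell. Discounted dynamic programming. *Annals of Mathematical Statistics*, 36:226–235, 1965.

H. S. Chang. Value set iteration for Markov decision processes. *Automatica*, 2014.

M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS*, 78:385–390, 1980.

F. S. He, Y. Liu, A. G. Schwing, and J. Peng. Learning to play in a day: Faster deep reinforcement learning by optimality tightening. *ICLR*, 2017. arXiv:1611.01606.

Y. Wang, Q. Wu, P. He, and X. Tan. Greedy-step off-policy reinforcement learning. arXiv:2102.11717, 2021.

Y. Wang, M. Strupl, F. Faccio, Q. Wu, H. Liu, M. Grudzień, X. Tan, and J. Schmidhuber. Highway reinforcement learning. arXiv:2405.18289, 2024.

L. Zhao and W. Xu. Faster reinforcement learning with value target lower bounding. Preprint, n.d.

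## A THEOREM PROOFS

### A.1 PROOF OF THEOREM 1

*Proof:* Put $e=\gamma\|V-V^*\|$. Eq. (2) and $\mathcal BV^*=V^*$ give $V^*-e\le\mathcal BV\le V^*+e$. The upper bound survives any policy step, because

$$U\le V^*+e\quad\Longrightarrow\quad\mathcal B^\pi U\le\mathcal BU\le V^*+\gamma e\le V^*+e.$$

So every highway is at most $V^*+e$, and the highway with $n=0$ is $\mathcal BV$. This proves eq. (4). In particular, $\mathcal GV$ is bounded and

$$\|\mathcal GV-V^*\|\le\gamma\|V-V^*\|.\tag{5}$$

1\) Let $d=\|\mathcal BV-\mathcal BV'\|$. Apply eq. (2) $n$ times to $\mathcal BV\le\mathcal BV'+d$ with $T=\mathcal B^\pi$, use $\gamma^nd\le d$, and take suprema over $\pi$ and $n$. This gives $\mathcal GV\le\mathcal GV'+d$. Eq. (2) also gives $\mathcal BV\le\mathcal BV'+\gamma\|V-V'\|$. Exchanging $V$ and $V'$ completes both norm bounds.

2\) If $V=V^*$, eq. (5) gives $\mathcal GV=V$. If $\mathcal GV=V$, it gives $(1-\gamma)\|V-V^*\|\le0$, so $V=V^*$.

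3\) Eq. (5) holds for every policy set. Apply it $k$ times. $\square$

### A.2 PROOF OF THEOREM 2

*Proof:* By eq. (4), $V^*-e\le FV\le V^*+e$. Hence eq. (5) holds for $F$, and the proofs of Points 2 and 3 used nothing else.

For action VFs, $(\mathcal B^\pi Q)(s,a)$ and $(\mathcal BQ)(s,a)$ are given by eq. (1) with $V(s')$ replaced by $\mathbb E_{a'\sim\pi(\cdot|s')}Q(s',a')$ and $\max_{a'}Q(s',a')$, respectively. These operators again satisfy $\mathcal B^\pi\le\mathcal B$ and eq. (2). Let $Q^\pi(s,a)$ be the expected return from taking $a$ in $s$ and then following $\pi$, and let $Q^*=\sup_\pi Q^\pi$. The preceding paragraph and Appendices A.1 and A.3 then apply word for word with $Q$ in place of $V$. $\square$

### A.3 PROOF OF THE CLASSICAL EQUATION $\mathcal BV^*=V^*$

*Proof:* Splitting off the first reward gives $V^\pi=\mathcal B^\pi V^\pi$. So $V^\pi\le\mathcal BV^\pi\le\mathcal BV^*$ for every $\pi$, by eq. (2) with $c=0$. Therefore $V^*\le\mathcal BV^*$.

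Since $\mathcal A$ is finite, choosing a maximizing action in each state defines a policy $\pi$ with $\mathcal B^\pi V^*=\mathcal BV^*$. With $c=\|V^*-V^\pi\|$, eq. (2) gives

$$V^\pi\le V^*\le\mathcal BV^*=\mathcal B^\pi V^*\le V^\pi+\gamma c.$$

Thus $c\le\gamma c$, so $c=0$ and equality holds throughout. $\square$
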